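\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cF{\mathcal{F}}
\def\ii{\mathrm{i}}
\def\ev{\mathbf{e}}
\def\tM{\widetilde{M}}
\def\wh{\widehat}
\def\Eup{\mathcal{E}^{+}}
\def\Elo{\mathcal{E}^{-}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\med}{mid}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Global Signals, Personalised Prices, and a Noise-Induced Error Floor in Compliance Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the global price in the compliance scheme of Ferraro, Zhao, King and Shorten can spoil the regulation achieved by the personalised prices. We hold the global gain $\alpha$ fixed and let the averaging window grow, with the personal gain inversely proportional to the window. Agents have monotone $L$-Lipschitz responses that saturate at $0$ and $1$. For any fixed delay and any fixed number $n\ge3$ of agents, we prove that the long-run mean square error of the individual compliance levels has a floor whose worst case, over targets, responses and personal gains, is of exact order $\min\{1,\alpha L\}^2$. A positive floor can occur for arbitrarily small $\alpha$, while aggregate compliance stays on target. For small $\alpha$ the floor disappears if decisions are replaced by their means, or if there are at most two agents.
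\end{abstract}

\begin{IEEEkeywords}
Compliance control, Ensembles, Stochastic approximation, Noise-induced instability.
\end{IEEEkeywords}

\section{Introductory remarks}

The aim of this paper is to determine how much harm a shared price can do to a population that is already regulated by personal prices. In the scheme of Ferraro, Zhao, King and Shorten \cite{FZKS}, the deposit required of an agent has two parts. The personal part reacts to a windowed average of that agent's compliance, and is there to make every agent comply at the same level. The global part reacts to the compliance of the population, and is there to protect the aggregate against misbehaviour. Both parts pursue the same target, so one expects the second to be harmless when nobody misbehaves.

For a concrete picture, think of three households that share a car and are asked to return it on time. The operator sees that their combined record is on target, and that each household's lifetime record is also on target. Yet their recent records keep departing from it, with one household making up for another. The obvious remedy is to average over a longer window and to adjust personal prices more slowly. We show that this remedy can fail, and we find the worst-case order of the error that it leaves behind.

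The convergence theorem of \cite{FZKS}, which builds on \cite{FKS}, does not meet this issue. For a window of length $\epsilon^{-1}$ it takes a global gain of order $\epsilon^{3/2}$, so the global signal drops out of the limiting equations. Other failures of feedback in populations are known: a broadcast integrator can destroy unique ergodicity \cite{Fior}, and pacing controllers can cycle in a fluid model of auctions \cite{YKK}. The personal loop is also a heavy-ball iteration, and such iterations can cycle on convex problems when the step is not small \cite{GTD}. In our example the personal step tends to zero, and the model without noise has no floor.

With a fixed global gain the scheme is a two-timescale stochastic approximation. Recent work describes the stationary bias of such algorithms under stability assumptions \cite{Kwon,LBG,MS}. Here integral action removes all bias from the compliance levels. What goes wrong is stability itself: the fluctuations of the global price exert a mean force on the personal prices, and this force need not be a gradient. Rotational mean forces are familiar in nonequilibrium physics \cite{BMN,MN}, and our example borrows the rippled potentials of Brownian motors \cite{Reimann}. We also use Stein's method for stationary laws \cite{BDF,Wang}, and a comparison of exit costs in the manner of Freidlin and Wentzell \cite{FW}.

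For saturating monotone Lipschitz responses, and with the population size and delay fixed, our contributions are to: (i) bound the floor by a constant times $\alpha^2$, with no stability condition; (ii) construct, for every $n\ge3$, ensembles with a positive floor, which attain this order when the target is suitably close to full compliance; and (iii) show that, for small gains, a floor requires the global signal, random decisions, and a third agent.

\subsection{Paper structure}
Section II describes the model and defines the floor. Section III contains the results and their proofs, apart from three lemmas which are proved in the Appendix. Section IV lists the questions that remain.

\section{Mathematical Framework}

There are $n$ agents, a target $Q\in(0,1)$ and an integer delay $m\ge0$. The variable $M_j(k)\in\{0,1\}$ records whether agent $j$ complies at time $k$, and $\cF_k$ is the history up to time $k$. Given $\cF_k$, the next decisions are independent, with
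\[
\P(M_j(k+1)=1\,|\,\cF_k)=p_j\big(C(k)+c_j(k)\big).
\]
We have absorbed the constant proclivity $q_j$ of \cite{FZKS} into $c_j$. The control laws of \cite{FZKS} are
\begin{align}
C(k+1)&=C(k)+\alpha\Big(Q-\frac1n\sum_j M_j(k-m)\Big),\nonumber\\
c_j(k+1)&=c_j(k)+\beta\big(Q-\overline{M_j(k-m)}\big),\label{model}\\
\overline{M_j(k+1)}&=\gamma\,\overline{M_j(k)}+(1-\gamma)M_j(k+1).\nonumber
\end{align}
We call the responses \emph{$L$-admissible} if each $p_j:\mathbb R\to[0,1]$ is non-decreasing, is $L$-Lipschitz, and attains the values $0$ and $1$. The ramp $\med\{0,1,x\}$ used in \cite{FZKS} is an example, and agent-dependent responses are proposed there in a remark.

We keep the relative scaling of $\beta$ and $\gamma$ from \cite{FZKS}, but do not let $\alpha$ vanish:
\[
1-\gamma=\epsilon,\qquad \beta=\beta_0\,\epsilon,\qquad \alpha\ge0\ \text{ and }\ \beta_0>0\ \text{ fixed}.
\]
The initial conditions are $C(0)$, $c(0)$ and the values $M_j(k)\in\{0,1\}$, $\overline{M_j(k)}\in[0,1]$ for $-m\le k\le0$. They are arbitrary, but do not depend on $\epsilon$. Let $y_j(k)=\overline{M_j(k)}-Q$ and let $|\cdot|$ be the Euclidean norm. The \emph{error floor} is
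\[
\Eup=\limsup_{\epsilon\to0}\ \limsup_{N\to\infty}\ \frac1N\sum_{k<N}\E|y(k)|^2 ,
\]
and $\Elo$ is the same expression with two lower limits. The \emph{noise-free model} is (\ref{model}) with $M_j(k+1)=p_j(C(k)+c_j(k))$.

\section{Theoretical Analysis}

Throughout we write $v=Q(1-Q)$. The first result limits the harm that the global signal can do.

\begin{thm}\label{upper}
There is a constant $K$, depending only on $n$ and $m$, such that
\[
\Eup\le K(\alpha L)^2
\]
for all $Q$, $\alpha$, $\beta_0$, all $L$-admissible responses and all initial conditions. In particular there is no floor when $\alpha=0$.
\end{thm}

The second result shows that harm does occur, once a small ripple is added to the ramp.

\begin{thm}\label{lower}
Let $n\ge3$, $m\ge0$ and $Q_0\in(\frac12,1)$. There are positive constants $\theta,\nu_0,K$, depending only on $n,m,Q_0$, with the following property. Let $Q\in[Q_0,1)$ and $0<\alpha\le\nu_0v$, and take the $2$-admissible responses
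\begin{equation}\label{ripple}
p_j(x)=\med\Big\{0,\,1,\,x+\frac{\sin(\omega x+\varphi_j)}{\omega}\Big\},\qquad
\omega=\frac{n\theta}{\alpha},\quad \varphi_j=\frac{2\pi j}{n}.
\end{equation}
Then there is $\beta_0\le K(v/\alpha)^2$ such that, for all initial conditions,
\[
\Elo\ge\frac{\alpha^4}{K\,v^2}.
\]
\end{thm}

\begin{cor}\label{sharp}
Fix $n\ge3$ and $m\ge0$. The supremum of $\Eup$, or of $\Elo$, over $Q$, $\beta_0$, $L$-admissible responses and initial conditions lies between $K^{-1}\min\{1,\alpha L\}^2$ and $K\min\{1,\alpha L\}^2$, where $K$ depends only on $n$ and $m$.
\end{cor}

Indeed, the upper bound follows from Theorem \ref{upper} and $|y|^2\le n$. A change in the unit of price shows that the supremum depends on $\alpha$ and $L$ only through $\alpha L$, and it is non-decreasing in $L$. So for the lower bound it suffices to take $L=2$, $Q_0=3/4$ and $0<\alpha\le3\nu_0/16$, and to choose $Q\ge Q_0$ with $v=\alpha/\nu_0$.

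The last result identifies what the effect depends on.

\begin{thm}\label{none}
Suppose that the responses are $L$-admissible and $(2m+3)\alpha L<1$. Then, for all $Q$, $\beta_0$ and initial conditions, $\Eup=0$ {\bf a)} in the noise-free model, for every $n$; and {\bf b)} in the stochastic model, for $n\le2$.
\end{thm}

\medskip\noindent\emph{Remark:} The floor is neither a bias nor visible in the aggregate. By Lemma \ref{bounded} below, every agent's lifetime compliance frequency tends to $Q$, and for $\alpha>0$ the population mean of the $\overline{M_j(k)}$ is eventually within $O(\epsilon)$ of $Q$. Nevertheless, in Theorem \ref{lower} there is $\delta>0$ such that, for every small $\epsilon$, some agent has $\limsup_k\P(|\overline{M_j(k)}-Q|>\delta)\ge\delta$.

\medskip\noindent\emph{Remark:} Theorem \ref{lower} does not contradict \cite{FZKS}, where $\alpha\to0$ and $\beta_0\le1$. Our example has $\alpha$ fixed and $\beta_0$ large. The matching lower bound in Corollary \ref{sharp} uses targets with $1-Q$ proportional to $\alpha$, and there $\beta_0$ stays bounded as $\alpha\to0$. For a fixed target above $\frac12$ we obtain only the orders $\alpha^4$ and $\alpha^2$. Targets below $\frac12$ are handled by exchanging compliance and non-compliance.

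\subsection{Preliminaries}

Put $h=\alpha/n$, $D=m+1$, $\tM_j=M_j-Q$ and $s=\sum_j\tM_j$. Let $\Pi$ be the orthogonal projection onto vectors with zero sum. For $c\in\mathbb R^n$ and $x\in\mathbb R$ define
\begin{gather*}
f_j(c,x)=p_j(c_j+x)-Q,\qquad u=\sum_jf_j,\qquad V=\sum_j(Q+f_j)(1-Q-f_j),\\
U(c,x)=\sum_j\int_0^{c_j+x}(p_j(t)-Q)\,dt .
\end{gather*}
Thus $\nabla_cU=f$ and $\partial_xU=u$. We write $f(k),u(k),V(k)$ for the values at $(c(k),C(k))$. The prices $C(k),c(k)$ are $\cF_{k-D}$-measurable. Hence $\wh C(k)=C(k+D)$ is known at time $k$, and
\begin{equation}\label{basic}
\wh C(k+1)=\wh C(k)-h\,s(k+1),\qquad \E[\tM(k+1)|\cF_k]=f(k),\qquad \E[s(k+1)^2|\cF_k]=V(k)+u(k)^2.
\end{equation}
By \emph{bounded} we mean bounded by a deterministic constant independent of $k$ and $\epsilon$. The symbol $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in $k\ge D$ and in the outcome, when everything else is fixed.

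\begin{lemma}\label{bounded}
In both models $C(k)$ and $c(k)$ are bounded, and so is $\beta\sum_{t=1}^k\tM(t)$. If $\alpha>0$, then $\sum_jy_j(k)$ and $\sum_j\big(c_j(k)-c_j(0)+\beta_0y_j(0)\big)$ are both $O(\gamma^k+\epsilon)$.
\end{lemma}

\begin{IEEEproof}
Let $\tilde c(k)=c(k+D)-\beta_0\gamma y(k)$. By (\ref{model}),
\[
\tilde c(k+1)=\tilde c(k)-\beta\tM(k+1).
\]
The differences $\tilde c-c$ and $\wh C-C$ are bounded, as are all increments. If $\tilde c_j-\tilde c_l$ is large enough, then agent $j$ surely complies or agent $l$ surely does not, and $\tilde c_j-\tilde c_l$ cannot increase. So $\Pi\tilde c$ is bounded. Consequently, if $\wh C+\frac1n\sum_j\tilde c_j$ is large and positive then everyone complies and it decreases, and symmetrically if it is large and negative. So this sum is bounded too. Its two terms differ from their initial values by $-h\sum_{t=1}^ks(t)$ and $-\frac\beta n\sum_{t=1}^ks(t)$. These have the same sign, so each is bounded.

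If $\alpha>0$, the partial sums of $s$ are therefore bounded. Summation by parts in $\sum_jy_j(k)=\gamma^k\sum_jy_j(0)+\epsilon\sum_{t=1}^k\gamma^{k-t}s(t)$ gives the first estimate. The second follows from it and from $\sum_j(\tilde c_j(k)-\tilde c_j(0))=O(\epsilon)$.
\end{IEEEproof}

For a bounded sequence $Z$, let $\av Z$ be the limit of $N^{-1}\sum_{k<N}\E Z(k)$, first as $N\to\infty$ and then as $\epsilon\to0$, taken along ultrafilters. We choose these so that $\av{|y|^2}$ equals $\Eup$ or $\Elo$, as required. This average is linear, positive and invariant under time shifts.

\begin{lemma}\label{balance}
In both models, for every $\Psi\in C^1(\mathbb R^n)$,
\begin{align}
\av{|y|^2}&=\av{y\cdot(f-\nabla\Psi(c))},\label{energy}\\
\beta_0\av{|\Pi y|^2}&=\av{\Pi c\cdot f}.\label{virial}
\end{align}
Moreover $\av V\le nv$, and if $\alpha>0$ then
\begin{equation}\label{fast}
\av{u^2}\le(m+\tfrac32)\,\alpha L\,\av{s^2}.
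\end{equation}
\end{lemma}

\begin{IEEEproof}
Divide the increments of $|y|^2$ and of $\Psi(c)$ by $\epsilon$, and average. This gives $\av{y\cdot(f-y)}=0$ and $\av{y\cdot\nabla\Psi(c)}=0$, hence (\ref{energy}). In the same way, $\Pi c\cdot y$ gives $\beta_0\av{|\Pi y|^2}=\av{\Pi c\cdot(f-y)}$, and $\av{\Pi c\cdot y}=0$ by the choice $\Psi=|\Pi c|^2/2$. Lemma \ref{bounded} gives $\av{f_j}=0$, so $\av V\le nv$ by concavity.

Let $\wh u=u(c(k),\wh C(k))$. Since $u$ is $nL$-Lipschitz in $x$, averaging the increment of $U(c,\wh C)$ gives $\av{\wh uu}\le\frac12\alpha L\av{s^2}$. Also $|\wh u-u(k)|\le\alpha L\sum_{t=k-m}^k|s(t)|$ and $\av{u^2}\le\av{s^2}$. The Cauchy--Schwarz inequality now gives (\ref{fast}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{upper}}

By (\ref{energy}), only the part of $f$ that is not a gradient can sustain an error. If $\alpha=0$ then $C$ is constant, and $\Psi=U(\cdot,C)$ finishes the proof. Otherwise we rescale prices so that $L=1$. We will compare the global price with a Gibbs law whose temperature depends on $c$, and use a free energy as $\Psi$. In this subsection, constants depend only on $n$ and $m$, and primes denote $\partial_x$.

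\medskip\noindent\emph{Step 1: the Gibbs law.}
For $T>0$ put
\[
W=\frac{U-\min_xU}{T},\qquad \rho=\frac1{\sqrt T}\int e^{-W}dx,\qquad \mu(x)=\frac{e^{-W}}{\rho\sqrt T},
\]
and write $\mu(\cdot)$ also for expectation under this density. Let $x_*$ minimise $U(c,\cdot)$. From $0\le u'\le n$ we get $\rho\ge\sqrt{2\pi/n}$. Convexity gives $W(x_*+t/2)\le W(x_*+t)/2$, so $\mu(e^{W/2})\le2$ and $\mu(W^2)\le K$. Since $T\mu'=-u\mu$, integration gives
\[
\mu(u)=0,\qquad \mu(u^2)=T\mu(u')\le nT,\qquad \mu(|u|)=\frac{2\sqrt T}{\rho},\qquad \mu(|u|^3)=2T\mu(|u|u')\le2nT\mu(|u|).
\]
As $\mu(u^2)^2\le\mu(|u|)\mu(|u|^3)$, it follows that
\begin{equation}\label{slope}
\mu(u')\le K/\rho .
\end{equation}
All the $f_j$ are non-decreasing, so $\sum_j|f_j(x)-f_j(\tilde x)|=|u(x)-u(\tilde x)|$. Taking $\tilde x=x_*$, and then averaging over $\tilde x$ instead, we obtain
\begin{equation}\label{mono}
\mathrm{Var}_\mu f_j\le\mu(u^2),\qquad \sum_j|f_j(x)-\mu(f_j)|\le|u(x)|+\sqrt{nT}.
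\end{equation}
The function $\mu(f_j)$ is $C^1$ in $(c,T)$, and these bounds give
\begin{equation}\label{derivs}
|\partial_{c_l}\mu(f_j)|=\Big|\delta_{jl}\mu(f_j')-\frac{\Cov_\mu(f_j,f_l)}T\Big|\le\frac K\rho,\qquad
|\partial_T\mu(f_j)|=\frac{|\Cov_\mu(f_j,W)|}{T}\le\frac K{\sqrt T}.
\end{equation}

\medskip\noindent\emph{Step 2: the temperature and the potential.}
Let $V_\mu(c,T)$ be $V$ with each $f_j$ replaced by $\mu(f_j)$. Define $T(c)$ by
\begin{equation}\label{temp}
T=K_0h^2+\tfrac h2V_\mu(c,T).
\end{equation}
If the constant $K_0\ge1$ is large enough, then by (\ref{derivs}) the right side is a $\frac12$-contraction of $[K_0h^2,\infty)$. So $T(c)$ is well defined and $C^1$, with $\sqrt T\ge h$ and $|\nabla T|\le Kh/\rho$.

The function $\mathcal H(c,T)=-T\log\big(T^{-1/2}\int e^{-U/T}dx\big)$ satisfies $\nabla_c\mathcal H=\mu(f)$ and $\partial_T\mathcal H=\frac12-\log\rho-\mu(W)$. From now on $T=T(c)$ and $\Psi(c)=\mathcal H(c,T(c))$. Then
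\begin{equation}\label{grad}
|\nabla\Psi-\mu(f)|\le Kh\,\frac{1+|\log\rho|}{\rho}\le Kh .
\end{equation}

\medskip\noindent\emph{Step 3: the Stein equation.}
The function
\[
g_j(x)=\frac1{T\mu(x)}\int_x^\infty\big(f_j(t)-\mu(f_j)\big)\mu(t)\,dt
\qquad\text{solves}\qquad Tg_j'-ug_j=\mu(f_j)-f_j .
\]
Monotonicity gives $g_j\ge0$, and $\sum_jg_j=1$. In particular $g_j'$ is bounded in $x$. Differentiating the equation gives $(T\mu g_j')'=(u'g_j-f_j')\mu$ almost everywhere, and $|u'g_j-f_j'|\le n$. If $u(x)>0$, then
\[
T\mu(x)|g_j'(x)|\le n\int_x^\infty\mu\le\frac n{u(x)}\int_x^\infty u\mu=\frac{nT\mu(x)}{u(x)},
\]
and the case $u(x)<0$ is symmetric. Therefore
\begin{equation}\label{stein}
|ug_j'|\le n,\qquad |g_j''|\le 2n/T,\qquad |g_j'|\le K/\sqrt T .
\end{equation}
Here the last bound follows from the second and $0\le g_j\le1$, by Taylor's formula with step $\sqrt T$.

\medskip\noindent\emph{Step 4: conclusion.}
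Let $G_j(c,x)=h^{-1}\int_0^xg_j$, which is continuous in $(c,x)$. Fix $k$ and abbreviate $c=c(k)$, $\wh C=\wh C(k)$, $s=s(k+1)$. For some $\xi$ with $|\xi-\wh C|\le nh$,
\[
G_j(c,\wh C-hs)-G_j(c,\wh C)=-s\,g_j(\wh C)+\tfrac h2s^2g_j'(\xi).
\]
Since $|\wh C-C(k)|\le nDh$, the values of $f$, $u$ and $V$ at these two prices differ by $O(h)$. So (\ref{basic}), (\ref{mono}) and (\ref{temp}) give
\[
\E[s|\cF_k]=\wh u+O(h),\qquad \tfrac h2\E[s^2|\cF_k]=T+O\big(h\sqrt T+h|\wh u|\big).
\]
Let $\Delta$ be the supremum of $|g_j'(\xi)-g_j'(\wh C)|$ over $|\xi-\wh C|\le nh$. By (\ref{stein}) and $\sqrt T\ge h$, we have $T\Delta\le Kh$ and $(\sqrt T+|\wh u|)(\Delta+|g_j'(\wh C)|)\le K$. Hence
\[
\E\big[G_j(c,\wh C-hs)-G_j(c,\wh C)\,\big|\,\cF_k\big]=Tg_j'(\wh C)-\wh u\,g_j(\wh C)+O(h)=\mu(f_j)-f_j(k)+O(h).
\]
Multiply by $y_j(k)$, sum over $j$ and average. The left side contributes zero, because $y$ and $c$ move by $o(1)$ per step and $G$ is uniformly continuous on bounded sets. Together with (\ref{energy}) and (\ref{grad}), this yields $\av{|y|^2}\le Kh\av{|y|}\le Kh\av{|y|^2}^{1/2}$, which proves the theorem. \hfill$\blacksquare$

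\subsection{Proof of Theorem \ref{lower}}

We first compute the mean force on the personal prices. We then show that the averaged motion has a trapping region away from equilibrium, and that this region is much easier to enter than to leave. In this subsection and in the Appendix, constants depend only on $n,m,Q_0$ unless indicated. In particular they are uniform as $Q\to1$. We take $\nu=h/v$ small, and then $\epsilon$ small. Note that $\omega h=\theta$.

\medskip\noindent\emph{Step 1: the mean force.}
For $\ell=1,2$ let
\[
\lambda_\ell(P)=e^{\ii\ell\theta nQ}\big(1-P+Pe^{-\ii\ell\theta}\big)^n,\qquad
\kappa=\frac{v\,\lambda_1(Q)^D\,\lambda_1'(Q)}{2n\theta\,(1-\lambda_1(Q))}.
\]
Thus $\lambda_\ell(P)$ is the mean of $e^{-\ii\ell\theta s}$ when every agent complies with probability $P$. A centred Bernoulli$(Q)$ variable has variance $v$, third moment $v(1-2Q)$ and fourth moment at most $v$. So as $\theta\to0$, uniformly in $Q$,
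\[
1-\lambda_1(Q)=\frac{nv\theta^2}2\Big(1+\frac{\ii(2Q-1)\theta}3+O(\theta^2)\Big),\qquad
\frac{\lambda_1'(Q)}{n\lambda_1(Q)}=-\ii\theta\Big(1+\frac{\ii(2Q-1)\theta}2+O(\theta^2)\Big),
\]
and therefore
\begin{equation}\label{kappa}
\kappa=-\frac{\ii}{n\theta^2}+\frac{2Q-1}{6n\theta}+O(1).
\end{equation}
Fix $\theta\in(0,1)$ so that $\re\kappa\ge1$ for all $Q\in[Q_0,1)$. Then also $|\kappa|\le K$. The real part of $\kappa$, which comes from the skewness of the decisions, will drive the instability.

Define
\[
X=C+\frac1n\sum_jc_j,\qquad z=\omega\Pi c,\qquad \chi=\frac{\med\{0,1,X\}-Q}{v},\qquad \Upsilon=\min\{\chi^4,|\chi|\},
\]
and let $R=5n^{5/2}$. When $|z|\le2R$ we have
\begin{equation}\label{fchi}
f_j=v\big(\chi+O(\nu)\big),\qquad V\le Kv(1+|\chi|).
\end{equation}
We write $Z\simeq Z'$ if, whenever $|z(k)|\le2R$, the difference $Z(k)-Z'(k)$ is a sum of at most $K$ terms of the following kinds:
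\begin{itemize}
\item[(i)] $G(k)-G(k+1)$, where $|G|\le K/v$ at all times;
\item[(ii)] $\xi(k)$, where $|\xi|\le K/v$ and, with $t=k$ throughout or $t=k-D$ throughout, $\xi(k)$ is $\cF_{t+D}$-measurable, $\E[\xi(k)|\cF_t]=0$ and $\E[|\xi(k)|^2|\cF_t]\le K/v$;
\item[(iii)] $o(1)$.
\end{itemize}
This relation is preserved on multiplication by a \emph{slow factor}, meaning an $\cF_{k-D}$-measurable sequence of size at most $K$ with increments $o(1)$.

\begin{lemma}\label{force}
We have $\omega\Pi f\simeq z+\nu\Gamma(z)+O(\nu^2+\nu|\chi|+\Upsilon)$, where
\[
\Gamma(z)=\Pi\Big(\sum_l\re\big(\kappa\,e^{\ii(z_j-z_l+\varphi_j-\varphi_l)}\big)\Big)_{j=1}^n .
\]
\end{lemma}

Thus the noise in the global price couples the agents through a force of Sakaguchi--Kuramoto type \cite{SK}.

\medskip\noindent\emph{Step 2: the averaged motion.}
Let $b\in[K^{-1},K]$ be the number fixed in Lemma \ref{trap} below. Put
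\[
\Omega=\frac b\nu,\qquad \beta_0=\Omega^2,\qquad w=\omega\Omega\,\Pi y,\qquad A(k)=e^{-\ii\Omega\epsilon k}\big(z(k)+\ii w(k)\big),\qquad \Lambda=\frac{\nu^4v}{\epsilon}.
\]
Note that $\omega\Omega=\theta b/(\nu^2v)$. From (\ref{model}),
\begin{equation}\label{Astep}
A(k+1)-A(k)=\ii\epsilon\,e^{-\ii\Omega\epsilon k}\big[\Omega\big(\omega\Pi\tM(k+1)-z(k)\big)-w(k)+o(1)\big].
\end{equation}
On complex vectors with zero sum, define
\[
F(A,\phi)=\ii e^{-\ii\phi}\big[b\,\Gamma(\re(Ae^{\ii\phi}))-\im(Ae^{\ii\phi})\big],\qquad F(A)=\frac1{2\pi}\int_0^{2\pi}F(A,\phi)\,d\phi .
\]
For a starting time $k_0\ge D$, define the martingale
\[
\mathcal M(k)=\ii\epsilon\,\omega\Omega\sum_{t=k_0}^{k-1}e^{-\ii\Omega\epsilon t}\,\Pi\big(\tM(t+1)-f(t)\big).
\]
By (\ref{fchi}), while $|A|<1$ its increments $\Delta\mathcal M$ satisfy
\begin{equation}\label{Mvar}
|\Delta\mathcal M|\le K\nu^2/\Lambda,\qquad \E[|\Delta\mathcal M|^2|\cF_k]\le K\epsilon(1+|\chi|)/\Lambda .
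\end{equation}
In Lemmas \ref{track} and \ref{trap} and in Step 3, paths are stopped at the first time that $|A|\ge1$.

\begin{lemma}\label{track}
For each $\tau\ge1$ there is $K_\tau$ such that the following holds for small $\nu$ and then small $\epsilon$. For every $k_0\ge D$ there is an event $\mathcal G$ with $\P(\mathcal G^c|\cF_{k_0})\le\exp(-\Lambda/(K_\tau\sqrt\nu))$ on which, for $k_0\le k\le k_0+\tau/\epsilon$ and up to and including the stopping time,
\[
\Big|A(k)-A(k_0)-\epsilon\sum_{t=k_0}^{k-1}F(A(t))-\mathcal M(k)\Big|+\epsilon\sum_{t=k_0}^{k-1}|\chi(t)|\le K_\tau\,\nu^{1/4}.
\]
\end{lemma}

A \emph{$\delta$-solution} of a differential equation is a path that satisfies its integral form with error at most $\delta$. We regard $A(k)$ as a piecewise constant path in the slow time $\epsilon(k-k_0)$. Let $\ev=(e^{\ii\varphi_j})_{j=1}^n$.

\begin{lemma}\label{trap}
There are constants $r_0,\delta_1>0$, a compact set $\mathcal U$, and a choice of $b=b(Q)\in[K^{-1},K]$ with the following properties.

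\noindent{\bf a)} Every $\delta_1$-solution of $\dot A=F(A)$ that starts in $\mathcal U$ satisfies $r_0/4\le|A|<1$ on $[0,1]$, and lies in $\mathcal U$ at time $1$.

\noindent{\bf b)} For every small $\delta>0$ there are $\tau\ge1$ and $\delta'\in(0,r_0/4)$, independent of $Q$, such that every $\delta'$-solution of $\dot A=F(A)+\delta\ev\,1_{\{t\le1\}}$ with $|A(0)|\le\delta'$ satisfies $|A|<1$ on $[0,\tau]$, and lies in $\mathcal U$ at time $\tau$.
\end{lemma}

Lemmas \ref{force}--\ref{trap} are proved in the Appendix. We will use two standard inequalities. The first is Freedman's \cite{Freedman}: for a real martingale started at zero with increments at most $a$ in modulus, the probability of reaching $x$ while the sum of conditional variances is at most $\sigma^2$ does not exceed $\exp(-x^2/(2\sigma^2+2ax))$. We apply it coordinatewise. The second is the entropy inequality: for any event $\mathcal B$ and probability laws $\P,\P'$,
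\begin{equation}\label{entropy}
\P'(\mathcal B)\log\frac1{\P(\mathcal B)}\le \mathrm{KL}(\P'\|\P)+\log2 .
\end{equation}

\medskip\noindent\emph{Step 3: the equilibrium is rarely visited.}
All probabilities here are conditional on $\cF_{k_0}$. Suppose first that $A(k_0)\in\mathcal U$, and apply Lemma \ref{track} with $\tau=1$. On $\mathcal G$, the conditional variances in (\ref{Mvar}) sum to at most $K/\Lambda$. By Freedman's inequality with $x$ proportional to $\delta_1$, the path is a $\delta_1$-solution except with probability $e^{-\Lambda/K_1}$, for some constant $K_1$. Iterating Lemma \ref{trap}(a), we find that with probability at least $\frac12$ the bound $|A|\ge r_0/4$ holds for the next
\[
J=\lfloor e^{\Lambda/K_1}/2\rfloor
\]
steps.

Next we estimate the probability of entering $\mathcal U$. Define $\P'$ by adding the vector
\[
\frac{2\delta}{\omega\Omega}\im\big(\ev\,e^{\ii\Omega\epsilon k}\big)
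\]
to the compliance probabilities at those times $k<k_0+1/\epsilon$, before stopping, at which $|\chi(k)|\le\frac12$. At these times $p_j(1-p_j)\ge v/4$ by (\ref{fchi}), and the change is at most $K\delta\nu^2v$. Changing a Bernoulli parameter from $p$ to $p+a$ costs relative entropy at most $a^2/(p(1-p))$. Hence $\mathrm{KL}(\P'\|\P)\le K_2\delta^2\Lambda$ for a constant $K_2$. Fix a small $\delta$ with $4K_1K_2\delta^2\le1$, and take $\tau,\delta'$ from Lemma \ref{trap}(b).

Suppose that $|A(k_0)|\le\delta'$, and let $\mathcal G$ be the event of Lemma \ref{track} for this $\tau$. By (\ref{entropy}), $\P'(\mathcal G^c)\le\frac14$ once $\nu$ and then $\epsilon$ are small. Under $\P'$, each modified increment of $\mathcal M$ has conditional mean $\epsilon\delta(\ev-\bar\ev e^{-2\ii\Omega\epsilon k})$. On $\mathcal G$, the sum of these means up to slow time $t$ is $\delta\ev\min\{t,1\}+O(K_\tau\nu^{1/4})$. The rest of $\mathcal M$ is a $\P'$-martingale, whose maximum tends to zero in probability as $\epsilon\to0$ by Doob's inequality. So for small $\nu$ and $\epsilon$, Lemma \ref{trap}(b) shows that $A$ lies in $\mathcal U$ at slow time $\tau$ with $\P'$-probability at least $\frac12$. By (\ref{entropy}), this event has $\P$-probability at least
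\[
\tfrac14e^{-2K_2\delta^2\Lambda}\ge\tfrac14e^{-\Lambda/(2K_1)}.
\]

Call $k$ a \emph{departure} if $|A(k)|\le\delta'$ and $|A|\ge r_0/4$ during the $J$ steps that follow time $k+\lfloor\tau/\epsilon\rfloor$. We have shown that a time with $|A(k)|\le\delta'$ is a departure with conditional probability at least $\frac18e^{-\Lambda/(2K_1)}$. On the other hand, any $J$ consecutive times contain at most $1+\tau/\epsilon$ departures. So the long-run expected fraction of times with $|A|\le\delta'$ is at most $8e^{\Lambda/(2K_1)}(1+\tau/\epsilon)/J$, which tends to zero with $\epsilon$. It follows that
\begin{equation}\label{away}
\av{\min\{|z|^2,1\}}+\av{|w|^2}\ge\delta'^2 .
\end{equation}

\medskip\noindent\emph{Step 4: from prices to compliance.}
By (\ref{virial}), $\av{|w|^2}=\av{\omega z\cdot f}$. By (\ref{basic}) and Lemma \ref{balance}, $\av{u^2}\le K\nu v^2$. Let $\psi(z)\in[0,1]$ be continuous, equal to $1$ for $|z|\le R$ and to $0$ for $|z|\ge2R$. Then (\ref{fchi}) gives $\av{\psi\chi^2}\le K\nu$. Since $\Upsilon\le\chi^2$ and $\psi(z)z$ is a slow factor, Lemma \ref{force} gives
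\[
\av{\psi\,\omega z\cdot f}=\av{\psi|z|^2}+O(\nu).
\]
For large $z$ we use
\[
\omega z\cdot f=\frac1n\sum_{j<l}(z_j-z_l)\,\omega(p_j-p_l),\qquad p_j=\med\{0,1,X+t_j/\omega\},\quad|t_j-z_j|\le1 .
\]
A summand is non-negative if $|z_j-z_l|\ge2$, and is at least $-8$ otherwise. So $\omega z\cdot f\ge-4n$ always. Suppose now that $|z|\ge R$ and $|u|\le nv/2$, and let $t_j$ be the largest and $t_l$ the smallest of the $t$'s. Then $t_j-t_l\ge5n^2-2$ and $z_j-z_l\ge5n^2-4$. The mean of the probabilities is at distance at least $v/2$ from $0$ and from $1$. Hence $\omega(p_j-p_l)\ge\min\{t_j-t_l,\omega v/2\}\ge1$, and $\omega z\cdot f\ge(n^2-4)/n\ge1$.

The event $|u|>nv/2$ has average at most $K\nu$. Combining the two regions, we obtain
\[
\av{|w|^2}\ge\av{\psi|z|^2+1-\psi}-K\nu\ge\av{\min\{|z|^2,1\}}-K\nu .
\]
By (\ref{away}), $\av{|w|^2}\ge\delta'^2/4$ for small $\nu$. Finally,
\[
\Elo=\av{|y|^2}\ge\frac{\av{|w|^2}}{(\omega\Omega)^2}\ge\frac{\nu^4v^2}K,
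\]
and $\nu=\alpha/(nv)$. This proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{none}}

By Theorem \ref{upper} we may assume that $\alpha>0$, and by rescaling that $L=1$.

\noindent{\bf a)} In the noise-free model $\av{s^2}=\av{u^2}$, so (\ref{fast}) forces $\av{u^2}=0$. Take $\Psi=\mathcal H(\cdot,T)$ with $T$ constant. Then (\ref{energy}) and (\ref{mono}) give $\av{|y|^2}\le\sqrt{nT}$, and $T>0$ is arbitrary.

\noindent{\bf b)} The case $n=1$ is contained in Lemma \ref{bounded}, so let $n=2$. If $c$ is frozen, then $\wh C$ follows the recursion
\begin{equation}\label{frozen}
x(k+1)=x(k)-h\sum_j\big(1\{\upsilon_j(k+1)\le p_j(c_j+x(k-D))\}-Q\big),
\end{equation}
with independent uniform variables $\upsilon_j(k)$. Modulo $h$, both $x$ and $\wh C$ rotate by $hnQ$ at each step. Let $\mathcal O$ be the closure of the orbit of $\wh C(0)$ in $\mathbb R/h\mathbb Z$. It carries a unique invariant law. Fix a compact interval that contains all values of $\wh C$. We claim that all stationary solutions of (\ref{frozen}) with values in this interval and residues in $\mathcal O$ give the same mean force $\phi(c)=\E f(c,x)$.

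Start two such solutions with equal residues, and drive them with the same uniform variables. A limit of time averages gives a stationary coupling in which their difference $d(k)$ lies in $h\mathbb Z$. If $N(k+1)$ decisions differ at step $k+1$, then by monotonicity
\[
d(k+1)=d(k)-h\sgn(d(k-D))\,N(k+1).
\]
The conditional mean $r=\E[N(k+1)|\cF_k]$ is $\cF_{k-D}$-measurable, and $r\le n|d(k-D)|$. By stationarity and the Cauchy--Schwarz inequality, $\E[N(t)r]\le\E r^2$ for $k-m\le t\le k$. Also $\E N^2\le\E r+\E r^2$. So the identity $\E d(k+1)^2=\E d(k)^2$ gives
\[
2\,\E[|d(k-D)|r]\le h\E r+h(2D+1)\E r^2\le\big(1+(2m+3)\alpha\big)\,\E[|d(k-D)|r],
\]
where we used that $|d(k-D)|\ge h$ when $r>0$. Hence $r=0$ almost surely, which proves the claim. By weak compactness, the set of $c$ for which such a solution exists is closed, and $\phi$ is continuous on it. We extend $\phi$ continuously to $\mathbb R^2$.

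The average $\av\cdot$ defines a joint law of $(c,y)$ and $(\wh C(k-D),\dots,\wh C(k))$. As $c$ and $y$ move by $o(1)$ per step, testing against products of continuous functions shows that the conditional law given $(c,y)$ is stationary for (\ref{frozen}). Thus $\av{y\cdot f}=\av{y\cdot\phi(c)}$. By Lemma \ref{bounded}, under this law $y_1+y_2=0$ and $c$ lies on a line $c_1+c_2=\text{const}$. Let $\Psi$ be a function of $c_1-c_2$ whose derivative equals $(\phi_1-\phi_2)/2$ on this line. Then $y\cdot\phi=y\cdot\nabla\Psi$, and (\ref{energy}) gives $\av{|y|^2}=0$. \hfill$\blacksquare$

\section{Conclusions}

We have shown that a global price with a fixed gain can turn the randomness of individual decisions into persistent deviations of individual compliance. For admissible responses, a fixed delay and a fixed population of at least three agents, the worst-case mean square error that survives arbitrarily long windows has order $\min\{1,\alpha L\}^2$. A guarantee of vanishing error that covers all such responses and all $\beta_0$ therefore requires the global gain to vanish as well.

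The results are asymptotic, and we have not tracked how the constants depend on $n$ and $m$. We have not determined the exact order for a fixed target. Nor do we know whether a floor can occur when $Q=\frac12$, when $\beta_0\le1$, or when all agents have the same response.

\appendix

\subsection{Proof of Lemma \ref{force}}

Let $I=[Q-v/2,\,Q+v/2]$. A \emph{profile} is a smooth function $B$ supported in $I$, with $|B^{(r)}|\le K_rv^{-r}$ for every $r$. On $I$ we have $P(1-P)\ge v/2$, and
\[
|\lambda_\ell(P)|^2=\big(1-4P(1-P)\sin^2(\ell\theta/2)\big)^n .
\]
So $|1-\lambda_\ell|\ge v/K$ on $I$, for $\ell=1,2$. Consequently, if $B$ is a profile and $H=B/(1-\lambda_\ell)$, then $vH$ and $v^2H'$ are profiles. Let $\tilde\lambda_\ell(P)$ be the mean of $se^{-\ii\ell\theta s}$ when every agent complies with probability $P$. It is a polynomial with bounded coefficients, and $|\tilde\lambda_\ell|\le\E|s|\le Kv$ on $I$.

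Put $\wh X(k)=X(k+D)$, so that $\wh X(k+1)=\wh X(k)-hs(k+1)+o(1)$, and let
\[
G(k)=H(\wh X(k))\,e^{\ii\ell\omega\wh X(k)}.
\]
Both $G(k)$ and $G(k+1)$ vanish unless $\wh X=\wh X(k)$ is within $O(h)$ of $I$. In that case no response is clipped, every compliance probability is $\wh X+O(h)$, and $s=s(k+1)$ satisfies $\E[s^2|\cF_k]\le Kv$. Since $|G(k+1)-G(k)|\le K|s|/v+o(1)$, the difference $G(k+1)-\E[G(k+1)|\cF_k]$ is of kind (ii). Thus $G(k)-\E[G(k+1)|\cF_k]\simeq0$.

Let $p_{\rm av}$ be the mean of the compliance probabilities. The conditional mean of $e^{-\ii\ell\theta s}$ is a symmetric polynomial in these probabilities, so
\[
\E[e^{-\ii\ell\theta s}|\cF_k]=\lambda_\ell(\wh X)+\lambda_\ell'(\wh X)(p_{\rm av}-\wh X)+O(h^2),\qquad
\E[se^{-\ii\ell\theta s}|\cF_k]=\tilde\lambda_\ell(\wh X)+O(h).
\]
Expand $H(\wh X-hs)$ to first order. The remainder has conditional mean $O(h^2v^{-3}\cdot v)=O(\nu^2)$. We obtain
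\begin{equation}\label{corrector}
B(\wh X)e^{\ii\ell\omega\wh X}\simeq e^{\ii\ell\omega\wh X}\Big[(H\lambda_\ell')(\wh X)\,(p_{\rm av}-\wh X)-h\,(H'\tilde\lambda_\ell)(\wh X)\Big]+O(\nu^2).
\end{equation}
The bracket is $O(\nu)$, and a time shift by $D$ produces only terms of kind (i). So for every profile and $\ell=1,2$,
\begin{equation}\label{crude}
B(X)e^{\ii\ell\omega X}\simeq B(\wh X)e^{\ii\ell\omega\wh X}\simeq O(\nu).
\end{equation}

Now take $\ell=1$ and a profile $B$ equal to $1$ on $[Q-v/4,\,Q+v/4]$. The function $hH'\tilde\lambda_1$ is $\nu$ times a profile, so by (\ref{crude}) its contribution to (\ref{corrector}) is $\simeq O(\nu^2)$. Put
\[
B_1=vH\lambda_1',\qquad s_D=\sum_{t=k-m}^ks(t),\qquad \zeta_j=e^{\ii(z_j+\varphi_j)},\qquad S=\sum_j\zeta_j .
\]
Then $B_1$ is a profile, $\wh X=X-hs_D+o(1)$, and $p_{\rm av}=X+\im(e^{\ii\omega X}S)/(n\omega)$. The remaining term of (\ref{corrector}) is therefore
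\[
\nu B_1(X)\,e^{-\ii\theta s_D}\Big[s_D\,e^{\ii\omega X}+\frac{Se^{2\ii\omega X}-\bar S}{2\ii n\theta}\Big]+O(\nu^2)+o(1).
\]
Replacing the displayed product by its conditional mean given $\cF_{k-D}$ produces a term of kind (ii). Given $\cF_{k-D}$, the quantities $X$ and $S$ are known, and the $nD$ decisions in $s_D$ are independent with parameters $X+O(h)$. Up to $O(h)$, the conditional mean of $e^{-\ii\theta s_D}$ is thus $\lambda_1(X)^D$, and that of $s_De^{-\ii\theta s_D}$ is a polynomial in $X$ with bounded coefficients. Since $S$ is a slow factor, (\ref{crude}) shows that the terms containing $e^{\ii\omega X}$ and $e^{2\ii\omega X}$ are $\simeq O(\nu^2)$. Hence
\[
B(X)e^{\ii\omega X}\simeq\frac{\ii\nu}{2n\theta}B_1(X)\lambda_1(X)^D\bar S+O(\nu^2)=\ii\nu\kappa\bar S+O(\nu^2+\nu|\chi|).
\]
Finally,
\[
\omega\Pi f=z+\Pi\im\big(B(X)e^{\ii\omega X}\zeta\big)+O(\Upsilon).
\]
Indeed, the identity is exact when $|\chi|\le\frac14$, and otherwise its terms are $O(1)$ while $\Upsilon\ge4^{-4}$. As $\zeta$ is a slow factor and $\Pi\im(\ii\kappa\bar S\zeta)=\Gamma(z)$, the lemma follows. \hfill$\blacksquare$

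\subsection{Proof of Lemma \ref{track}}

We first control the excursions of the global price. Let $\eta=(\wh X-Q)/v$, and let $\wh\chi,\wh\Upsilon$ be $\chi,\Upsilon$ evaluated at $\wh X$. Before the stopping time, the increment of $\eta$ is $-\nu s+o(1)$, where
\[
\E[s|\cF_k]=nv\big(\wh\chi+O(\nu)\big),\qquad \E[s^2|\cF_k]\le Kv(1+|\wh\chi|).
\]
Define $\Phi\ge0$ by $\Phi(0)=0$ and $\Phi'(x)=\med\{-1,1,x^3\}$. Then $\wh\chi\,\Phi'(\eta)=\wh\Upsilon$. Within one step of $\eta$, each of $|\Phi'|$, $\Phi'^2$ and $\Phi''$ is at most $K(\min\{\wh\chi^2,1\}+\nu^2)$. So the increment $\Delta\Phi$ of $\Phi(\eta)$ satisfies
\[
\E[\Delta\Phi+(\Delta\Phi)^2|\cF_k]\le\nu v\Big[-n\wh\Upsilon+K\nu\big(\wh\Upsilon^{1/2}+\wh\Upsilon+\nu^2\big)\Big]\le\nu v\big(K_3\nu^2-\wh\Upsilon\big)
\]
for a constant $K_3$. Since $|\Delta\Phi|\le1$, the stopped process
\[
\exp\Big(\Phi(\eta(k))+\nu v\sum_{t=k_0}^{k-1}\big(\wh\Upsilon(t)-K_3\nu^2\big)\Big)
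\]
is a supermartingale. Its initial value is bounded, by Lemma \ref{bounded}. So for small $\epsilon$ we have $\epsilon\sum\wh\Upsilon\le(K_3\tau+1)\nu^2$, except with probability $e^{-\Lambda/(2\nu)}$. Now $\Upsilon\le K(\wh\Upsilon+\nu^4)$ and $|\chi|\le\Upsilon^{1/4}+\Upsilon$. On this event, therefore, H\"older's inequality gives
\begin{equation}\label{exc}
\epsilon\sum\Upsilon\le K_\tau\nu^2,\qquad \epsilon\sum|\chi|\le K_\tau\nu^{1/2}.
\end{equation}

Next we sum (\ref{Astep}) and apply Lemma \ref{force} with the slow factor $e^{-\ii\Omega\epsilon k}$. Terms of kinds (i) and (iii) contribute $o(1)$. By (\ref{exc}), the error term of that lemma contributes at most $K_\tau\nu^{1/2}$. A term of kind (ii), multiplied by $\epsilon\Omega\,1_{\{|z(k)|\le1\}}$, forms a martingale difference sequence along each residue class modulo $D$. Its size is at most $K\nu^3/\Lambda$, and its conditional variances sum to at most $K_\tau\nu^2/\Lambda$. By Freedman's inequality its partial sums stay below $\nu^{1/2}$, except with probability $e^{-\Lambda/(K_\tau\nu)}$. We then have
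\begin{equation}\label{unav}
A(k)-A(k_0)=\epsilon\sum_{t=k_0}^{k-1}F(A(t),\Omega\epsilon t)+\mathcal M(k)+O(K_\tau\nu^{1/2}).
\end{equation}

Divide slow time into periods of length $2\pi/\Omega\le K\nu$. By (\ref{Mvar}), (\ref{exc}) and $|\chi|\le1+\Upsilon$, the conditional variances of $\mathcal M$ sum to at most $K_\tau\nu/\Lambda$ over a period. By Freedman's inequality and a union bound, $\mathcal M$ varies by at most $\nu^{1/4}$ in every period, except with probability $e^{-\Lambda/(K_\tau\sqrt\nu)}$. By (\ref{unav}), $A$ then varies by at most $K_\tau\nu^{1/4}$ in every period. Freezing $A$ on each period, we may replace $F(A,\Omega\epsilon t)$ in (\ref{unav}) by its mean $F(A)$, at a total cost of $K_\tau\nu^{1/4}$. Let $\mathcal G$ be the intersection of the events used above. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{trap}}

Let $\mathcal J(r)=J_1(r)/r=\frac12-\frac{r^2}{16}+\cdots$, where $J_1$ is the Bessel function. On $[0,1]$ it is strictly decreasing, with values in $[\frac14,\frac12]$. For $a\in\mathbb C$, the mean over $\phi$ of $e^{-\ii\phi}\sin(\re(ae^{\ii\phi}))$ is $\mathcal J(|a|)a$, and the corresponding mean with the cosine is zero. Therefore
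\[
F(A)=-\frac A2-\ii b\,\Pi\Big(\sum_l\im\big(\kappa e^{\ii(\varphi_j-\varphi_l)}\big)\,\mathcal J(|A_j-A_l|)\,(A_j-A_l)\Big)_{j=1}^n .
\]
The complex line $\mathbb C\ev$ is invariant. Indeed $F(a\ev)=\sigma(|a|)\,a\ev$, where
\[
\sigma(r)=-\frac12-\ii b\sum_l\im(\kappa e^{\ii\varphi_l})\,(1-e^{-\ii\varphi_l})\,\mathcal J\big(r|1-e^{\ii\varphi_l}|\big).
\]
Pairing $\varphi_l$ with $-\varphi_l$ gives
\[
\re\sigma(r)=-\tfrac12+b\,\Sigma(r)\re\kappa,\qquad \Sigma(r)=\sum_l\sin^2\!\varphi_l\;\mathcal J\big(r|1-e^{\ii\varphi_l}|\big).
\]
Because $n\ge3$, we have $\sum_l\sin^2\varphi_l=n/2$. So on $[0,\frac12]$ the function $\Sigma$ is strictly decreasing, with values in $[n/8,n/4]$. For $r_0\le\frac14$, to be fixed shortly, choose
\[
b=\frac1{2\,\Sigma(r_0)\re\kappa},\qquad\text{so that}\qquad \re\sigma(r)=\frac12\Big(\frac{\Sigma(r)}{\Sigma(r_0)}-1\Big).
\]
Then $b\in[K^{-1},K]$, and the first two derivatives of $F$ are bounded, uniformly in $Q$ and $r_0$.

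The derivative $F'(0)$ is diagonal in the orthogonal basis $(e^{\ii q\varphi_j})_{j=1}^n$, $1\le q\le n-1$. Its eigenvalues have real parts
\[
-\frac12+\frac b2\re\kappa\sum_l\sin\varphi_l\sin q\varphi_l ,
\]
which are at most $-\frac12$ for $q\ne1$. Write $A=a\ev+A_\perp$ with $A_\perp$ orthogonal to $\ev$. Since $\mathbb C\ev$ is invariant, the transverse part of $F(A)$ is $F'(0)A_\perp+O(|A||A_\perp|)$. So there is a constant $r_1\le\frac12$, independent of $r_0$, such that solutions in $\{|A|\le r_1\}$ satisfy
\[
\frac d{dt}|A_\perp|\le-\frac14|A_\perp|,\qquad \frac d{dt}|a|=|a|\re\sigma(|a|)+O(|A_\perp|).
\]
Fix $r_0=r_1/(3\sqrt n)$. If the constant $r_2>0$ is small enough, the field points strictly inwards on the boundary of
\[
\mathcal U=\{r_0/2\le|a|\le2r_0,\ |A_\perp|\le r_2\}.
\]
Thus $\mathcal U$ is forward invariant, and the time-one map sends it into its interior. The margin is uniform in $Q$, because the argument applies to every $\kappa$ in the compact set $\{\re\kappa\ge1,\ |\kappa|\le K\}$. Part (a) now follows from Gr\"onwall's inequality.

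For part (b), the exact solution started at $0$ stays in $\mathbb C\ev$, and
\[
a(1)=\delta\,\frac{e^{\sigma(0)}-1}{\sigma(0)}+O(\delta^2).
\]
Here $\re\sigma(0)$ is a positive constant and $|\sigma(0)|\le K$. So for small $\delta$ we have $|a|\le K\delta<r_0$ on $[0,1]$, and $|a(1)|\ge\delta/K$. Afterwards $|a|$ increases towards $r_0$, according to an equation that does not involve $Q$. Choose $\tau$ so that $|a(\tau)|\ge3r_0/4$ for every $Q$. Then $A(\tau)$ is interior to $\mathcal U$ with a uniform margin, and Gr\"onwall's inequality supplies $\delta'$. \hfill$\blacksquare$

\end{document}
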